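# How Costly Can a Cheap Fairness Edit Be? Tight Welfare Bounds for Matching Markets with $K$ Ranking Criteria

Claude

*Autonomous unpublished manuscript*

## Abstract

Singh and Prasad bound the welfare cost of a post-hoc fairness edit linearly in its size when all opportunities rank applicants alike. Their screen also admits near-vertical markets, for which they give no guarantee. We determine the worst-case cost in such markets up to absolute constants. We keep their assumptions of a common quality ladder, bounded quality spread and Lipschitz utility, and we allow $K$ ranking criteria, each with bounded score density. For fixed $K$, normalized edit size $\rho$ and discordance $\tau$, the worst-case cost has order $\min\{\rho^{1/\lceil K/2\rceil},\rho+\tau\}$. The linear guarantee thus extends to two criteria and fails at three. A binomial formula gives the order uniformly in $K$, and their own projector attains it. If $K$ is unrestricted, an arbitrarily small edit can have constant cost in dimension six, with discordance below $1/2$. For vertical markets, we show that the optimal leading constant in their bound is $4-2\sqrt2$ rather than $4$.

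## 1. Introduction

Admissions systems and similar platforms assign all their positions together. When one position selects a different applicant, every later position faces a different pool. A small correction to the scores can therefore affect many applicants whose own rankings barely change.

Consider a platform that removes a protected attribute from its applicant representations by a linear projection. Singh and Prasad [1] prove that the resulting welfare change is at most linear in the score shift, provided that every opportunity uses the same ranking. None of their realistic markets meets this condition. Their screen therefore has a *graded tier*, which admits a market when opportunities disagree on at most a fraction $0.55$ of applicant pairs. They observe no violation of their bound in that tier, note that it has no theorem, and list tighter constants and weaker structural assumptions as future work.

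**Research question.** *What is the best welfare guarantee for a post-hoc edit when opportunities rank applicants by several criteria?*

The answer depends on the number of criteria. One criterion can repeatedly create discrepancies between the pre-edit and post-edit matchings, while pairs of other criteria store them. We show that each additional pair strengthens this effect, and that no market amplifies an edit by more than a constant factor beyond it.

**Contributions.** Under the assumptions of Section 3.1:

- We determine the worst-case welfare change, up to absolute constants, as a function of the number of criteria, the edit size and the discordance (Theorem 1). The upper bound covers every edit. The lower bound uses the projector of [1].
- We realize the dependence on $K$ and $\rho$ in dimension six, in markets that the graded tier admits (Theorem 2).
- We find the optimal leading constant for vertical markets (Theorem 3).

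Section 2 reviews earlier work. Section 3 states the model and the bounds, and Section 4 builds the worst-case markets. Sections 5 and 6 discuss the results and conclude. Complete proofs are in the supplementary material.

## 2. Related work

Table 1 compares our results with the closest earlier guarantee.

**Table 1.** Worst-case welfare change in units of $M\Lambda$, without outlier and $O(1/n)$ terms. The middle three rows assume a fixed $\tau>0$ and $\rho\to0$.

| Market | Singh and Prasad [1] | This work |
|---|---|---|
| Vertical | at most $4\rho$ | $(4-2\sqrt2)\rho$, optimal constant |
| $K=2$ | no bound | $\Theta(\rho)$ |
| $K=3,4$ | no bound | $\Theta(\rho^{1/2})$ |
| Fixed $K$ | no bound | $\Theta_K(\rho^{1/\lceil K/2\rceil})$ |
| Any $K$, $d\le6$, $\tau=1/2$ | no bound | $\Theta(1)$ |

**Post-hoc edits:** The model, the projector and the discordance statistic come from [1]. The projector follows LEACE [2].

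**Robustness of stable matchings:** Chen, Skowron and Sorge [3] ask whether a matching stays stable after swaps in preference lists. Ronen, Ravi and Kraus [4] ask this for perturbed attribute weights. Azevedo and Leshno [5] prove continuity results for continuum markets with finitely many colleges. We instead bound how far the matching moves, uniformly in the number of opportunities.

**Sequential picking:** Removing one item changes the pool of a greedy process by one item at each later step. This standard fact appears in online matching [6], and a related argument gives concentration for random serial dictatorship [7]. A single swap can nevertheless change round-robin bundles substantially [8]. Our question concerns the accumulation of many local swaps.

**Merge schedules:** Our lower bound uses the $k$-binomial schedule of Bentley and Saxe [9], which keeps a growing data structure in boundedly many components; see also [10, 11]. Our upper bound follows a recursion of the same shape as their optimality argument. To our knowledge, the link between these schedules and the sensitivity of a matching is new.

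**Powers of paths:** Theorem 3 relies on a colouring lemma of Antoniuk, Dudek and Ruciński [12], and its example uses their alternating-block pattern. The other results do not depend on that lemma.

## 3. Methodology

### 3.1 Problem formulation

#### 3.1.1 Markets and edits

There are $n$ applicants $a$ and $n$ opportunities $b$, with representations $x_a,x_b\in\mathbb R^d$. Opportunity $b$ ranks applicants by $\langle x_a,x_b\rangle$, with ties broken by index. All applicants rank opportunities by quality, and we number the opportunities so that $q_1>\dots>q_n$.

The stable matching is unique. At step $t=1,\dots,n$, opportunity $t$ picks its favourite remaining applicant. Indeed, these two are each other's first choice among the agents that remain.

An *edit* replaces each $x_a$ by some $x'_a$. The projector of [1] takes $x'_a=T_\gamma x_a$, where
$$T_\gamma=W^{-1}(I-\gamma\hat u\hat u^\top)W,\qquad \gamma\in[0,1].$$
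Here $W$ is the inverse square root of the pooled covariance of both sides, with small eigenvalues floored. The vector $\hat u$ is the normalized difference between the whitened means of the two protected groups, which we code as $z_a=\pm1$.

Let $r(a)$ and $r'(a)$ be the steps at which $a$ is picked before and after the edit. Welfare is $\mathcal W=\frac1n\sum_aV(\theta^*_a,q_{r(a)})$, where $\theta^*_a$ is true merit. The post-edit welfare $\mathcal W'$ uses $r'$. The *discordance* is the fraction of pairs $\{a,a'\}$ for which the sign of $\langle x_a-x_{a'},x_b\rangle$ depends on $b$.

#### 3.1.2 Theoretical scope

The first assumption relaxes verticality. The others are those of [1], with the density condition imposed on each criterion.

**Assumption 1 ($K$ criteria).** Each $x_b$ is a positive multiple of one of at most $K$ unit vectors $k_j$, called criteria.

**Assumption 2 (Bounded appeal density).** For each $j$, every interval of length $\ell$ contains the appeals $\langle x_a,k_j\rangle$ of at most $\bar f\ell n+1$ applicants.

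**Assumption 3 (Bounded quality spread).** $|q_s-q_t|\le\Lambda|s-t|/n$.

**Assumption 4 (Lipschitz utility).** $|V(\theta^*,q)-V(\theta^*,q')|\le M|q-q'|$.

The shift of an edit is $\delta=\max_{a,j}|\langle x_a-x'_a,k_j\rangle|$, and its normalized size is $\bar f\delta$.

**Definition 1 (Worst-case cost).** $\Phi(K,\rho,\tau)$ is the supremum of $|\mathcal W-\mathcal W'|/(M\Lambda)$ over all markets and edits that satisfy Assumptions 1–4, have $\bar f\delta\le\rho$, and have discordance at most $\tau$ before and after the edit.

### 3.2 Theoretical analysis

#### 3.2.1 Rank displacement

Let $X_t$ and $Y_t$ be the sets of applicants left after $t$ steps of the pre-edit and post-edit runs. Put
$$\Delta_t=|X_t\setminus Y_t|=|Y_t\setminus X_t|,\qquad D=\sum_a|r(a)-r'(a)|=2\sum_{t=1}^{n-1}\Delta_t.$$

Two rankings $\succ$ and $\succ'$ have *width at most $w$* if, in passing from one to the other, each applicant overtakes at most $w$ others and is overtaken by at most $w$ others. This property survives restriction to any subset of applicants.

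**Lemma 1 (Local reversals).** *Under Assumptions 1–4, $|\mathcal W-\mathcal W'|\le M\Lambda D/n^2$. Any two applicants whose order the edit reverses in some criterion were at most $w=\lfloor2\bar f\delta n\rfloor$ places apart in that criterion. In particular, each criterion's two rankings have width at most $w$.*

**Proposition 1 (Growth of the discrepancy).** *Let two picking runs start from the same finite set and use the same sequence of criteria. Suppose that at most $2h$ criteria occur, and that each criterion's two rankings have width at most $w$, where $w\ge1$ is an integer. Then for every step $t$ and every integer $m\ge1$,*
$$m\Delta_t\le t+3w\left[\binom{m+h+1}{h}-h-1\right].\tag{1}$$

The proof shows that a large discrepancy occupies two criteria, one for $X_t\setminus Y_t$ and one for $Y_t\setminus X_t$. Until it has been worked off, only the remaining criteria can create a new one.

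#### 3.2.2 The optimal welfare guarantee

For $K\ge1$ and $\rho\in(0,1]$, put
$$h=\lceil K/2\rceil,\qquad m_*=\min\left\{m\ge1:\binom{m+h}{h}\ge\frac1\rho\right\}.$$

**Theorem 1 (Tight welfare bound).** *For all $K\ge1$, $\rho\in(0,1]$ and $\tau\in[0,1]$,*
$$\frac1{432}\min\left\{\frac1{m_*},\rho+\tau\right\}\le\Phi(K,\rho,\tau)\le14\min\left\{\frac1{m_*},\rho+\tau\right\}.$$
*The lower bound is attained as a welfare loss caused by the projector $T_1$, for arbitrarily large $n$ and $d\le K+1$. In these markets $V=\theta^*q$ with $\theta^*,q>0$, and the discordance is at most $\tau$ at every $\gamma\in[0,1]$.*

**Corollary 1.** *For fixed $K$, $\Phi=\Theta_K(\min\{\rho^{1/\lceil K/2\rceil},\rho+\tau\})$. If $\tau>0$ is fixed and $K$ varies with $\rho$, then $\Phi\to0$ as $\rho\to0$ if and only if $\log K=o(\log(1/\rho))$.*

#### 3.2.3 Fixed dimension

Deployed encoders have small dimension, but this does not restore the guarantee.

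**Theorem 2 (Six dimensions suffice).** *For all $K\ge1$ and $\rho\in(0,1]$, there are arbitrarily large markets with $d\le6$ that satisfy Assumptions 1–4 and have discordance below $1/2$ at every $\gamma$, in which $T_1$ has $\bar f\delta\le\rho$ and*
$$\mathcal W-\mathcal W'\ge\frac{M\Lambda}{256\,m_*}.$$
*For $K\ge2/\rho$, the loss is at least $M\Lambda/256$.*

#### 3.2.4 The constant in vertical markets

A market is *vertical* if all opportunities rank by one appeal $\langle x_a,k\rangle$, before and after the edit. As in [1], let $\delta_\varepsilon$ bound the appeal shift of all but at most $\varepsilon n$ applicants.

**Theorem 3 (Optimal constant).** *In a vertical market that satisfies Assumptions 2–4,*
$$|\mathcal W-\mathcal W'|\le(4-2\sqrt2)\,M\Lambda\bar f\delta_\varepsilon+2M\Lambda\varepsilon+\frac{M\Lambda}{2n}.$$
*For all $C<4-2\sqrt2$ and $C'>0$, there is such a market with $d=2$ in which $T_1$ shifts every appeal by $\pm\delta$ and $\mathcal W-\mathcal W'>M\Lambda(C\bar f\delta+C'/n)$. If $V$ is required to be nondecreasing in $q$, the optimal leading constant is $2-\sqrt2$.*

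**Remark 1 (Outliers).** The upper bound of Theorem 1 also tolerates outliers. If the shift bound $\delta$ fails for at most $\varepsilon n$ applicants, the bound on $|\mathcal W-\mathcal W'|$ increases by $2M\Lambda\varepsilon$.

**Remark 2 (Interleaving is necessary).** If the quality ladder consists of $B$ consecutive blocks with one criterion each, then $|\mathcal W-\mathcal W'|\le4BM\Lambda\bar f\delta$.

## 4. Worst-case markets

### 4.1 Setup

We first build small combinatorial instances and then turn them into markets. A *template* consists of:

- $N$ applicants, half of each sign $z_a=\pm1$;
- a sequence of $N$ criteria;
- for each criterion $j$, an integer *key* $\pi_j(a)$ that is injective on each sign.

Each step picks the remaining applicant of smallest key. Ties go to sign $+1$ in the first run and to sign $-1$ in the second. The template is *aligned* if $z_a(r'(a)-r(a))\ge0$ for all $a$.

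### 4.2 Three criteria

Table 2 shows the mechanism. Criterion $+1$ starts its ranking with $A_1,A_2,\dots$, and criterion $-1$ starts with $B_1,B_2,\dots$. Criterion $0$ starts with $A_1,B_1,A_3,B_3$, and the edit only swaps these two adjacent pairs.

**Table 2.** The first eight steps of a three-criterion template.

| Step | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| Criterion | $0$ | $+1$ | $-1$ | $0$ | $+1$ | $+1$ | $-1$ | $-1$ |
| First run | $A_1$ | $A_2$ | $B_1$ | $A_3$ | $A_4$ | $A_5$ | $B_2$ | $B_3$ |
| Second run | $B_1$ | $A_1$ | $B_2$ | $B_3$ | $A_2$ | $A_3$ | $B_4$ | $B_5$ |
| $\Delta_t$ | 1 | 1 | 1 | 2 | 2 | 2 | 2 | 2 |

Raising the discrepancy from $i-1$ to $i$ takes $2i+1$ steps, so it grows like $\sqrt t$. Further criteria let old discrepancies rest while new ones accumulate.

### 4.3 The binomial schedule

Let $h\ge2$, and use the $2h-1$ criteria $-(h-1),\dots,h-1$. We write two lists in parallel, giving the intended picks of the two runs. An applicant of sign $+1$ enters the first list before the second, and an applicant of sign $-1$ does the reverse. An applicant is *pending* while it is in exactly one list. There are three kinds of step.

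- A **split** has criterion $0$. It lists two new applicants, one of each sign, and gives them *level* $0$.
- A **relay** $(\sigma,i)$, with $\sigma=\pm1$ and $1\le i<h$, has criterion $\sigma i$. It takes the oldest pending applicant of sign $\sigma$ and level at most $i$, and adds it to the list that lacks it. A new applicant of sign $\sigma$ and level $i$ enters the other list.
- A **close** has criterion $0$. It takes one pending applicant of each sign and adds each to the list that lacks it.

A *round of level $i$* begins with a split. For each sign $\sigma$, it then performs as many relays $(\sigma,i)$ as there are pending applicants of that sign and level at most $i$. Each of them is thereby replaced once.

Following [9], define words of levels by
$$P(0,m)=P(l,0)=\text{the empty word},\qquad P(l,m)=P(l,m-1)\;l\;P(l-1,m).$$
The word $P(l,m)$ has length $\binom{l+m}{l}-1$. Fix positive integers $m,Q,N$ with $N$ even and
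$$Q<\binom{m+h-1}{h-1},\qquad 8mQ\le N.\tag{2}$$
The schedule has three phases:

1. Perform the rounds given by the first $Q$ letters of $P(h-1,m)$.
2. Perform pairs of relays $(+1,h-1),(-1,h-1)$ until $N-Q$ steps have been used.
3. Perform $Q$ closes.

Let $\alpha(a)<\beta(a)$ be the two steps that list $a$. Let $j_1(a)$ be the criterion of step $\alpha(a)$. Let $j_2(a)$ be the criterion of step $\beta(a)$ if that step is a relay, and let $j_2(a)=j_1(a)$ otherwise. Call $j_1(a)$ and $j_2(a)$ the *home criteria* of $a$.

**Lemma 2 (The schedule is realized).** *Under (2), the schedule is well defined and $\sum_a(\beta(a)-\alpha(a))\le2NQ$. Suppose that integer keys, injective on each sign, satisfy*
$$\pi_j(a)=2\alpha(a)\ \text{ for home criteria},\qquad \pi_j(a)>2\beta(a)\ \text{ otherwise}.\tag{3}$$
*Then they define an aligned template with total displacement at least $NQ$.*

### 4.4 Realization by the projector

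**Lemma 3 (Deleting one coordinate).** *Let $u_a,y_b\in\mathbb R^e$ and $z_a=\pm1$ satisfy $\sum_az_a=0$ and $\sum_az_au_a=0$, and let $\lambda>0$. There is a market in dimension $e+1$ with $x_b=(y_b,1)$ in which, up to a constant depending only on $b$,*
$$\langle T_\gamma x_a,x_b\rangle=\langle u_a,y_b\rangle+(1-\gamma)\lambda z_a.$$

**Lemma 4 (From templates to markets).** *Let an aligned template have $N$ applicants and total displacement $D_0$. Suppose that $\pi_j(a)=\langle g_a,y_j\rangle$ for vectors in $\mathbb R^e$, that some vector $o$ has $\langle o,y_j\rangle=1$ for all $j$, and that the norms $\|(y_j,1)\|$ are within a factor $2$ of each other.*

*Then for every integer $J\ge1$ there is a market with $n=2NJ$, $d=e+1$ and no additional criteria that satisfies Assumptions 1–4. It has $V=\theta^*q$ with $\theta^*,q>0$, and $T_1$ has*
$$\bar f\delta\le\frac1N,\qquad \mathcal W-\mathcal W'=\frac{M\Lambda D_0}{16N^2}.$$
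*Its discordance is below $1/2$ at every $\gamma$. It is at most $2E/N^2$ if all but $E$ template pairs are strictly ordered in the same way by all the keys.*

## 5. Discussion

### 5.1 Interpretation of the welfare bounds

For three or more criteria, a fixed positive discordance threshold does not preserve linear dependence on the edit size. By Theorem 1, such dependence requires $\tau=O(\rho)$ as $\rho\to0$. The threshold $0.55$ admits the markets of Theorem 2, in which the cost need not vanish with the edit.

Theorem 1 also supplies a guarantee for the graded tier. Under Assumptions 1–4, it can be evaluated from the representations and the constants $M$ and $\Lambda$, without running the mechanism. Up to an absolute constant, no better bound in terms of $K$, $\rho$ and $\tau$ exists.

### 5.2 Scope and limitations

The lower bounds are worst-case statements and do not describe typical markets. They do not defeat the welfare sweep of [1], which reruns the mechanism and would observe the loss. We also do not address the probabilistic bound of [1], which takes the realized displacement as an input.

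In our examples, merit depends on the protected attribute. The large displacement does not rely on this choice. For any merits, the signed difference in mean partner quality between the groups changes by $2\Lambda D/n^2$.

The constants in Theorem 1 are not optimized, and dimension six is not claimed to be minimal. For small $\tau$, our construction uses a dimension that grows with $K$. All results require applicants to share one ranking of opportunities.

## 6. Conclusion and future work

Under the stated regularity assumptions and a fixed positive discordance threshold, the worst-case cost of a post-hoc edit with $K$ criteria has exponent $1/\lceil K/2\rceil$. The linear guarantee of [1] extends to exactly two criteria, and its leading constant in vertical markets can be lowered to $4-2\sqrt2$ and no further. It remains open whether dimensions below six force a better bound, and how much is gained when the criteria along the ladder are random.

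## Supplementary material

### S1. Lemma 1 and two facts about picking

*Proof of Lemma 1.* Assumptions 3 and 4 bound the change in the utility of $a$ by $M\Lambda|r(a)-r'(a)|/n$. If the edit reverses a pair, its pre-edit appeals differ by at most $2\delta$. By Assumption 2, at most $2\bar f\delta n+1$ applicants lie weakly between the two. ∎

For a sequence $c$ of criteria and a set $X$ with at least $|c|$ elements, let $F_c(X)$ be the set left after picking from $X$ with the first rankings. Define $F'_c(X)$ with the second rankings. We use the triangle inequality $|X\setminus Z|\le|X\setminus Y|+|Y\setminus Z|$ and two standard facts, which hold for both $F$ and $F'$.

**Fact A.** $|F_c(X)\setminus F_c(Y)|\le|X\setminus Y|$.

It suffices to treat one step, which picks $x$ from $X$ and $y$ from $Y$. Only $y$ can join the difference, and only if $y\in X$ and $y\ne x$. Then $x$ is preferred to $y$, so $x\notin Y$, and $x$ leaves the difference.

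**Fact B.** If we delete some steps, and delete from the initial set the applicants they picked, the other steps make the same picks.

Indeed, each such pick is still available, and it faces a subset of its former competitors.

### S2. Proof of Proposition 1

Fix $h\ge1$ and a window of steps $(s,t]$. Call a step in the window *fresh* if both of its picks lie in $X_s\cap Y_s$, and *old* otherwise. Let $c$ be the sequence of criteria of the fresh steps.

**Claim 1.** *There is a set $Z$ with $\Delta_t\le\Delta_s+|F_c(Z)\setminus F'_c(Z)|$.*

Suppose that there are $p$ old steps. Obtain $Z$ from $X_s$ by deleting their first-run picks, and $Z'$ from $Y_s$ by deleting their second-run picks. At most one of the two picks of an old step lies in $X_s\cap Y_s$. Hence $|Z\cap Z'|\ge|X_s\cap Y_s|-p$. Since $|Z|=|X_s|-p$, we get $|Z\setminus Z'|\le\Delta_s$.

By Fact B, $X_t=F_c(Z)$ and $Y_t=F'_c(Z')$. By the triangle inequality and Fact A,
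$$\Delta_t\le|F_c(Z)\setminus F'_c(Z)|+|F'_c(Z)\setminus F'_c(Z')|\le|F_c(Z)\setminus F'_c(Z)|+\Delta_s.$$

**Claim 2.** *For every $t$ there is $s\le t$ such that $(s,t]$ has at least $\Delta_s-3hw$ old steps, and its fresh steps use at most $2h-2$ criteria.*

If $\Delta_t\le2hw$, take $s=t$. Otherwise consider
$$g(s)=\min\{|X_t\setminus Y_s|,\ |Y_t\setminus X_s|\}.$$
We have $g(0)=0$ and $g(t)=\Delta_t$, and $g$ increases by at most one per step. Choose $s$ with $g(s)=2hw+1$, which is at most $3hw$.

Suppose by symmetry that $|X_t\setminus Y_s|=g(s)$. Then $\Delta_s-g(s)$ members of $X_s\setminus Y_s$ are picked by the first run in the window. Each is picked at an old step, which gives the required count.

The members of $X_t\setminus Y_s$ were picked by the second run in steps up to $s$. Some criterion $j$ therefore picked a set $S$ of more than $w$ of them. We claim:

$(*)$ No applicant that criterion $j$ picks in the first run, in steps up to $t$, belongs to $Y_s$.

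Suppose that such an applicant $a$ belongs to $Y_s$. It was available when the second run picked the members of $S$, so they all precede $a$ in $\succ'_j$. The set $S\subseteq X_t$ was available when the first run picked $a$, so $a$ precedes all of $S$ in $\succ_j$. This contradicts the width bound.

By $(*)$, every step of criterion $j$ in the window is old. Symmetrically, some criterion $j'$ picked more than $w$ members of $Y_t\setminus X_s$ in the first run in steps up to $s$, and all its steps in the window are old. Those members lie in $Y_t\subseteq Y_s$, so $(*)$ gives $j'\ne j$. This proves Claim 2.

**Induction on $h$.** For $h=0$ there are no steps, and both sides of (1) vanish. For $h\ge1$, apply Claim 2 repeatedly to obtain $t=t_0\ge t_1\ge\dots\ge t_m$. Let the window $(t_i,t_{i-1}]$ have $p_i$ old and $\ell_i$ fresh steps. Then
$$\Delta_{t_i}\le p_i+3hw.$$
Apply Claim 1, and then the induction hypothesis on the set $Z$ with parameter $m-i+1$. This gives
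$$(m-i+1)(\Delta_{t_{i-1}}-\Delta_{t_i})\le\ell_i+3w\left[\binom{m-i+1+h}{h-1}-h\right].$$
Sum both inequalities over $i=1,\dots,m$. The left-hand sides add up to $m\Delta_t$, and $\sum_i(p_i+\ell_i)\le t$. Therefore
$$m\Delta_t\le t+3w\sum_{l=1}^m\binom{l+h}{h-1}=t+3w\left[\binom{m+h+1}{h}-h-1\right].\qquad∎$$

### S3. The upper bound in Theorem 1

Let $w\le2\rho n$ be as in Lemma 1. If $w=0$, the runs coincide. Otherwise, summing (1) over $t$ gives
$$\frac D{n^2}\le\frac1m\left(1+12\rho\binom{m+h+1}{h}\right).$$
If $m_*\ge28$, take $m=m_*-2$. By minimality of $m_*$, the binomial coefficient is below $1/\rho$. Hence $D/n^2\le13/(m_*-2)\le14/m_*$. If $m_*<28$, the bound $\Delta_t\le\min\{t,n-t\}$ gives $D/n^2\le1/2\le14/m_*$.

For the second bound, fix one opportunity, and let $R$ and $R'$ be its rank functions before and after the edit. If all opportunities prefer $a$ to $a'$, then $a$ is picked first. So $r$ and $R$ disagree on at most $\tau\binom n2$ pairs.

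Total displacement is at most twice the number of reversed pairs [13]. Thus $\sum_a|r(a)-R(a)|\le\tau n^2$, and the same holds for $r'$ and $R'$. Since $|R(a)-R'(a)|\le w$, we obtain $D/n^2\le2\tau+2\rho$. Lemma 1 completes the proof. ∎

*Proof of Remark 1.* Let $O$ be the set of outliers, and let $\tilde\Delta_t$ be the discrepancy when both runs start without $O$. The restricted rankings have width at most $w$. For $t\le n-|O|$, Fact A and the triangle inequality give $\Delta_t\le|O|+\tilde\Delta_t$. For larger $t$, we have $\Delta_t\le n-t<|O|$. So the bound on $D$ increases by at most $2n|O|$. The same argument, with one criterion, bounds $\sum_a|R(a)-R'(a)|$. ∎

*Proof of Remark 2.* Let $c$ use a single criterion. Every member of $F_c(Z)\setminus F'_c(Z)$ is reversed with every member of $F'_c(Z)\setminus F_c(Z)$, so these equal-sized sets have at most $w$ elements. By Fact A and the triangle inequality, each block increases $\Delta_t$ by at most $w$. Hence $D\le2nBw$. ∎

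### S4. Proof of Lemma 2

**Counting.** Each split starts one *chain* of each sign, and a relay passes a chain from an applicant to its replacement. Whether a round relays a chain depends only on their two levels.

We show by induction that a chain started during $P(l,m)$ is relayed at most $m$ times during that word. A chain started in $P(l,m-1)$ or in the middle round is relayed at most $m-1$ times before the middle round, and once in it. It then has level $l$, so $P(l-1,m)$ does not touch it. Chains started in $P(l-1,m)$ are covered by the induction hypothesis.

Phases 1 and 3 therefore use an even number of steps, at most $2Q+2mQ\le N/2$. So phase 2 is well defined and has at least $N/2$ steps. Each list has $N$ entries, and half of the applicants have each sign. At most $2Q$ applicants are pending at any time, so $\sum_a(\beta(a)-\alpha(a))\le2NQ$.

**The runs follow the lists in phases 1 and 2.** We use induction on the step $t$. Let its criterion be $j$, and fix one run. The applicant $a$ listed for this run at step $t$ has $j$ as a home criterion, so $\pi_j(a)=2\alpha(a)\le2t$.

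Let $a'\ne a$ be available in this run. Then $\beta(a')>t$. By (3), $\pi_j(a')>2t$ unless $j$ is a home criterion of $a'$ and $\alpha(a')\le t$. In this remaining case, $a'$ has been listed for the other run only.

- Suppose that step $t$ is a split. Then $a'$ has level $0$. Every earlier applicant of level $0$ was replaced in its own round. So $a'$ is the other applicant of this split, and the tie rule selects $a$.
- Suppose that step $t$ is a relay $(\sigma,i)$. Then $a'$ has sign $\sigma$ and level at most $i$, because a relay only involves such applicants. The run under consideration is thus the one that lists sign $\sigma$ second. So $a$ is the oldest pending applicant of sign $\sigma$ and level at most $i$. Hence $\alpha(a)<\alpha(a')$, and $a$ has the smaller key.

**Conclusion.** At the start of phase 3, the first run has only the pending applicants of sign $-1$ left, and the second run only those of sign $+1$. Whatever order they are picked in, every applicant of sign $+1$ is picked earlier in the first run, and every applicant of sign $-1$ earlier in the second. The template is therefore aligned. Since $\Delta_t=Q$ throughout phase 2, the total displacement is at least $2(N/2)Q=NQ$. ∎

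### S5. Proofs of Lemmas 3 and 4

*Proof of Lemma 3.* Let $\bar u$ and $\bar y$ be the means of the $u_a$ and the $y_b$. Put $x_a=(u_a-\bar u+\bar y,\lambda z_a)$, and let $v$ be the last coordinate vector. The difference of the group means is $2\lambda v$.

In the pooled sample, the first $e$ coordinates have mean $\bar y$ and the last has mean $1/2$. Their product has mean $\frac12(0+\bar y)$, so their covariance is zero. Thus $v$ is an eigenvector of the pooled covariance, and hence of $W$, with or without flooring. It follows that $\hat u=\pm v$ and $T_\gamma=I-\gamma vv^\top$. ∎

*Proof of Lemma 4.* For each template applicant $a$ and each $i\in\{0,\dots,J-1\}$, create two applicants:

- a *copy*, with sign $z_a$ and vector $u=-4g_a-(z_a/2+i/J)\,o$;
- a *mirror*, with sign $-z_a$ and vector $u-Ho$, where $H$ is a large integer.

Repeat each template step $J$ times, and append $NJ$ steps with the criterion of step 1. The signs sum to zero. The signed vectors sum to $HJ(\sum_az_a)\,o=0$. So Lemma 3 applies with $\lambda=1$. Under criterion $j$, the scores are
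$$\text{copy: }-4\pi_j(a)+(\tfrac12-\gamma)z_a-\tfrac iJ,\qquad\text{mirror: }-4\pi_j(a)-(\tfrac32-\gamma)z_a-\tfrac iJ-H.$$

*Displacement.* For large $H$, all copies precede all mirrors. The order of the mirrors does not depend on $\gamma$. At $\gamma=0$ and $\gamma=1$, the copies form blocks of size $J$ ordered by key. Ties between keys go to sign $+1$ at $\gamma=0$ and to sign $-1$ at $\gamma=1$. The two runs thus follow the template block by block and then agree on the mirrors. Hence $D=J^2D_0$, and the market is aligned.

*Edit size.* For each criterion, the pre-edit scores are distinct points of a lattice with spacing $1/J$, and each score moves by $1$. Appeals are scores divided by $\|(y_j,1)\|$. We may therefore take
$$\bar f=\frac Jn\max_j\|(y_j,1)\|,\qquad\delta=\frac1{\min_j\|(y_j,1)\|}.$$
This gives $\bar f\delta\le2J/n=1/N$.

*Welfare.* Take $q_t=\Lambda(2-t/n)$, $V=\theta^*q$, and $\theta^*=M(3+z)/4$ for an applicant of sign $z$. Assumptions 3 and 4 hold. The rank changes sum to zero and the market is aligned, so
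$$\mathcal W-\mathcal W'=\frac{M\Lambda D}{4n^2}=\frac{M\Lambda D_0}{16N^2}.$$

*Discordance.* Copy–mirror pairs are never discordant, and they are more than half of all pairs. Two copies, or two mirrors, of the same template applicant are never discordant. At every $\gamma$, a strictly smaller key gives a higher score among the copies and among the mirrors. So at most $2EJ^2$ pairs are discordant, out of $\binom n2\ge N^2J^2$. ∎

### S6. The lower bounds

Write $m=m_*$, and measure losses in units of $M\Lambda$. Choose an even $N$ with $1/\rho\le N\le3/\rho$. Then
$$N\le3\binom{m+h}{h}\le3(m+1)\binom{m+h-1}{h-1}\le6m\binom{m+h-1}{h-1}.$$
Every integer $Q$ with $1\le Q\le N/(8m)$ therefore satisfies (2).

**The vertical template.** Use one criterion, and give each of the keys $1,\dots,N/2$ to one applicant of each sign. This template is aligned, with $D_0=N$. Lemma 4, with $y=o=1$, gives a market with $d=2$, discordance zero, and loss
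$$\frac1{16N}\ge\frac\rho{48}.$$

*Proof of the lower bound in Theorem 1.* Put $\xi=\min\{1/(8m),\tau/12\}$ and $Q=\lfloor\xi N\rfloor$. We exhibit a loss of at least $\xi/32$.

If $h=1$, then $2m\ge m+1\ge1/\rho$, and the vertical template loses at least $1/(96m)\ge\xi/32$. If $Q=0$, it loses $1/(16N)>\xi/16$.

Otherwise use the schedule of Section 4.3, with keys $2\alpha(a)$ for home criteria and $2\beta(a)+1$ for the others. Both $\alpha$ and $\beta$ are injective on each sign, so by parity the keys are too. They satisfy (3). Let the $y_j$ be the standard basis of $\mathbb R^{2h-1}$, let $g_a$ be the vector of keys of $a$, and let $o$ be the all-ones vector. Lemmas 2 and 4 give $d=2h\le K+1$ and a loss of at least $Q/(16N)\ge\xi/32$.

If $\beta(a)<\alpha(a')$, then $a$ has a smaller key than $a'$ under every criterion. Each step introduces at most two applicants. So for fixed $a$, at most
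$$2(\beta(a)-\alpha(a))+1\le3(\beta(a)-\alpha(a))$$
other applicants have $\alpha(a')\in[\alpha(a),\beta(a)]$. Hence $E\le6NQ$, and the discordance is at most $12Q/N\le\tau$.

Taking the better of this market and the vertical one gives a loss of at least
$$\max\left\{\frac\rho{48},\frac\xi{32}\right\}\ge\min\left\{\frac1{256m},\ \max\left\{\frac\rho{48},\frac\tau{384}\right\}\right\}\ge\frac1{432}\min\left\{\frac1m,\rho+\tau\right\}.\qquad∎$$

*Proof of Theorem 2.* Put $\xi=1/(8m)$ and $Q=\lfloor\xi N\rfloor$. As above, the vertical template loses at least $\xi/32$ if $h=1$ or $Q=0$. Otherwise use the schedule with keys
$$\pi_j(a)=2\alpha(a)+4N^2\,(j-j_1(a))^2(j-j_2(a))^2.$$
This is the classical device showing that points on the moment curve are neighbourly [14]. The keys satisfy (3). They are injective on each sign, because they determine $\alpha(a)$ modulo $N$.

Each key is a polynomial of degree four in $j$. It therefore equals $\langle g_a,y_j\rangle$ for a suitable $g_a$, with
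$$y_j=(1,\ h^{-4}j,\ h^{-4}j^2,\ h^{-4}j^3,\ h^{-4}j^4).$$
Take $o=(1,0,0,0,0)$. The norms $\|(y_j,1)\|$ lie in $[\sqrt2,\sqrt6]$. Lemmas 2 and 4 give $d=6$, discordance below $1/2$, and a loss of at least $\xi/32=1/(256m)$. Finally, $K\ge2/\rho$ gives $h\ge1/\rho$ and so $m_*=1$. ∎

*Proof of Corollary 1.* For fixed $h$, we have $\binom{m+h}{h}=\Theta_h(m^h)$, so $m_*=\Theta_h(\rho^{-1/h})$. For fixed $m$, we have $h^m/m!\le\binom{m+h}{h}\le(h+1)^m$. Thus $m_*\to\infty$ exactly when $\log h=o(\log(1/\rho))$. ∎

### S7. Proof of Theorem 3

Let $P_n^w$ be the graph on $\{1,\dots,n\}$ that joins vertices at distance at most $w$. We use the following consequence of [12, Lemma 2.2] and the lower bound on $f_m$ in [12, Section 1.2].

> Let $w\ge2$. If a two-colouring of $P_n^w$ has no $w+1$ consecutive vertices of one colour, then it has at least $\bigl(\sqrt{2w^2+2w}-w-1\bigr)n-2w^2$ monochromatic edges.

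Shortening a monochromatic run of length greater than $w$ to length $w$ does not change the number of bichromatic edges. The graph has at most $wn$ edges, and $\sqrt{2w^2+2w}\ge\sqrt2\,w+\frac12$. Hence every cut of $P_n^w$ has at most
$$\left((2-\sqrt2)w+\tfrac12\right)n+2w^2\tag{4}$$
edges.

**Upper bound.** Suppose first that there are no outliers. Label applicants by pre-edit rank. By Lemma 1, every reversed pair is an edge of $P_n^w$.

Let $U$ be the set of applicants who move down. Let $e_+$ count the edges between $U$ and its complement whose smaller endpoint is in $U$, and let $e_-$ count the other edges of this cut. In the sum $\sum_{a\in U}(r'(a)-r(a))=D/2$, reversals inside $U$ cancel. So $D/2\le e_+$.

The difference $e_+-e_-$ is the sum, over $a\in U$, of the number of larger neighbours minus the number of smaller neighbours. It is at most $\binom{w+1}2$. Therefore
$$D\le e_++e_-+\binom{w+1}2.$$
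Apply this inequality and (4) to many consecutive copies of the permutation, and divide by the number of copies. In the limit,
$$D\le\left((2-\sqrt2)w+\tfrac12\right)n.$$
For $w\le1$, this follows directly from $D\le wn$. Now use $w\le2\bar f\delta n$ and Lemma 1. Outliers add $2M\Lambda\varepsilon$, as in the proof of Remark 1.

If $V$ is nondecreasing in $q$, only applicants who move down can lose, and only those who move up can gain. The factor $D$ in Lemma 1 can then be replaced by $D/2$.

**Sharpness.** Take a large integer $w$, and put $L=\lceil w/\sqrt2\rceil$ and $\lambda=w/2+1/4$. Let $n_0$ be a large multiple of $2L$. Give applicants $a=1,\dots,n_0$ signs in alternating blocks of length $L$, starting with $+1$, and put $u_a=-a-\lambda z_a$. Then
$$\sum_az_au_a=-H,\qquad\text{where } H=n_0(\lambda-L/2)\ge2n_0.$$
Add two applicants with signs $\pm1$ and $u=-n_0/2\pm H/2$. Lemma 3 now applies with $y_b=1$. The two added applicants are first and last in both runs.

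Applicant $a$ has score $-a$ before the edit and $-a-\lambda z_a$ after it. All pre-edit scores are at least $1$ apart, so we may take $\bar f\delta=\lambda/n$, where $n=n_0+2$.

A pair $a<a'$ is reversed exactly when $z_a=+1$, $z_{a'}=-1$ and $a'-a\le w$. Since $L\le w<2L$, each period of length $2L$ contributes $L^2-\binom{2L-w}2$ such pairs. Applicants of sign $+1$ only move down and the others only move up, so $D$ is twice the number of reversed pairs. As $w\to\infty$,
$$\frac D{n_0}=\frac1L\left(L^2-\binom{2L-w}2\right)=(2-\sqrt2+o(1))\,w.$$

Take $q_t=\Lambda(2-t/n)$, $V=\theta^*q$ and $\theta^*_a=Mz_a$. Then
$$\mathcal W-\mathcal W'=\frac{M\Lambda D}{n^2}=(4-2\sqrt2-o(1))\,M\Lambda\bar f\delta.$$
Since $n\bar f\delta=\lambda\to\infty$, the term $C'/n$ is negligible. The choice $\theta^*_a=M(1+z_a)/2$ makes $V$ nondecreasing in $q$ and gives half this loss. ∎
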